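# Proximity control under oracle errors: the complexity of convex minimax problems with many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the maximum of $n$ convex 1-Lipschitz functions over the unit ball of $\mathbb R^N$ to accuracy $\varepsilon$. One oracle call returns a lower linearization of one function, with an error of at most $\delta$ that may depend on earlier calls. Suppose that $\varepsilon\le 1/N$, that $\delta$ is below $\varepsilon$ by a logarithmic factor, and that $n$ is at least a fixed polynomial in $N$ and $\ln(1/\varepsilon)$ but at most a small exponential in $N$. We show that the randomized oracle complexity is then $n[N^{1/2}+(N^2\delta/\varepsilon)^{1/3}]$, up to powers of $\ln(nN/\varepsilon)$. The upper bound is attained by a variable metric bundle method whose proximity parameter is set by the error level.

*Key words:* Nondifferentiable minimization, minimax problems, bundle methods, inexact oracles, oracle complexity.

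## 1. Introduction

We are concerned with the number of evaluations needed to solve

$$\text{minimize } f(x)=\max\{f_i(x): i=1,\dots,n\}\quad\text{over all } x\in B, \tag{1.1}$$

where $B$ is the Euclidean unit ball and the $f_i:\mathbb R^N\to\mathbb R$ are convex and 1-Lipschitz. An *oracle call* at $(i,y)$ returns an affine function $\bar f_i(\cdot\,;y)$ such that

$$\bar f_i(\cdot\,;y)\le f_i,\qquad \bar f_i(y;y)\ge f_i(y)-\delta. \tag{1.2}$$

We call $\bar f_i(y;y)$ the *reported value*. The oracle may give any answer satisfying (1.2), and its choice may depend on the earlier calls, as happens with warm-started subproblem solvers. Given $\delta\ge0$ and $\varepsilon\in(0,1)$, we seek an *$\varepsilon$-solution*: a point $x\in B$ with $f(x)\le f^*+\varepsilon$, where $f^*$ is the optimal value.

The question comes from bundle methods. Kiwiel [8] showed experimentally that adapting the proximal term can save many evaluations, and left rates of convergence open. Several of his test problems have the form (1.1), so that one evaluation of $f$ is a pass over all $n$ components. Later work [9, 13] allowed the linearizations (1.2), because components are often values of subproblems that are solved only approximately. Classical cutting plane methods [12] need $O(N\ln(2/\varepsilon))$ passes and tolerate errors proportional to $\varepsilon$. For exact oracles and large $n$, Carmon et al. [3] need about $\varepsilon^{-2/3}$ passes, which is optimal when the dimension is unrestricted but is no improvement at high accuracy. These results do not say how many passes are necessary in a given dimension, or how that number depends on the accuracy of the subproblems.

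We show that for large $n$ the answer is

$$P=N^{1/2}+(N^2\delta/\varepsilon)^{1/3}. \tag{1.3}$$

Write $\Lambda=\ln(3nN/\varepsilon)$, and let $c,C$ denote positive absolute constants. If $\delta\le c\varepsilon/\Lambda$, a randomized method needs at most $CnP\Lambda^C+C(N\Lambda)^C$ calls (Theorem 3.7). If $\delta\le\varepsilon\le1/N$, $n\ge2$ and $N\ge C\ln(2nN)$, every randomized method needs at least $cnP/\ln(2nN)$ calls (Theorem 4.1).

Thus, where both bounds apply and $n$ is large, errors up to $\varepsilon/\sqrt N$ cost only logarithmic factors. Above this threshold the cost grows as the cube root of the error, and it reaches about $N^{2/3}$ passes as $\delta$ approaches $\varepsilon$.

Only oracle calls are counted. The exponents $C$ are large, and we make no claim of practical efficiency.

Section 2 derives the method and Section 3 analyzes it. Section 4 proves the lower bound. Extensions, related work and conclusions follow in Sections 5–7.

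We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, $\mathrm{Id}$ for the identity and $\preceq$ for the semidefinite order. Let $G$ be a standard Gaussian vector in $\mathbb R^N$. A nonempty compact convex set $U$ has support function $h_U$, *width* $w(U)=\mathbb E h_U(G)$ and *Steiner point*

$$s(U)=\mathbb E[h_U(G)G]=\mathbb E\nabla h_U(G)\in U.$$

The width is monotone and translation invariant. If $0\in U$, then $U\subset 3w(U)B$, because $w(U)\ge\mathbb E\langle G,x\rangle_+=|x|/\sqrt{2\pi}$ for $x\in U$.

## 2. Derivation of the method

Let $L=\lceil C_0\Lambda\rceil$, where the absolute constant $C_0$ is large enough for all the numerical inequalities below. Set

$$\theta=\frac1{20L},\qquad W=NL^8,\qquad R=3W,\qquad K=\lceil\log_2W\rceil\le L,$$

$$\rho=\sqrt W+\frac{250W\delta}{\varepsilon},\qquad b=\Big\lceil\frac{7LW}\rho\Big\rceil,\qquad T=\lceil L^4(W\rho)^{1/3}\rceil,\qquad \varphi=\frac1{2RL^4T}. \tag{2.1}$$

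We assume that $\delta\le\theta\varepsilon/4$. The radius $\rho$ is the proximity parameter. One run of the inner procedure will use at most $b$ stability centres and $T\le CL^{10}P$ passes.

The optimal value will be located by bisection. Given a target value, subtract it from $f_1,\dots,f_n$ and add the known component $f_0(x)=|x|-1$. Until the proof of Theorem 3.7 we suppose that the target is attainable, so that $f_i(x^*)\le0$ for some $x^*$ and all $i=0,\dots,n$. For an index set $I$ let

$$C_I(a)=\{x: f_i(x)\le a\ \ \forall i\in I\},\qquad C_I^-(a)=\{x: x+\theta B\subset C_I(a)\},$$

and abbreviate $C_{\{i\}}$ to $C_i$.

The method works in stages, each in its own affine coordinates, and $B$ now denotes the unit ball of the current coordinates. A stage starts with a number $\Delta>\varepsilon/4$ and a small index set $J$ such that

$$f_i\le\Delta\ \text{ on } B\ \text{ for all } i,\qquad w(C_J(2\Delta))\le W. \tag{2.2}$$

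Its task is to restore (2.2) with $\Delta/2$ in place of $\Delta$. Note that $\delta\le\theta\Delta$ and $C_J(2\Delta)\subset RB$. By convexity,

$$C_J(4\Delta)\subset3C_J(2\Delta),\qquad (1-\theta)C_I(2\Delta+\delta)\subset C_I^-(2\Delta). \tag{2.3}$$

To change coordinates we must verify that an ellipsoid lies in a level set of every component, using few calls per component. We therefore represent ellipsoids by clouds of points. Each stage draws independent standard Gaussian vectors $g^1,\dots,g^M$, where $M$ is specified in Section 3. For a cloud $Y=(y^1,\dots,y^M)$ put

$$m(Y)=\frac1M\sum_j y^j,\qquad A(Y)=\frac1M\sum_j y^j(g^j)^{\mathrm T}.$$

A *design of weight* $\eta\in(0,1]$ is a pair $(Y,X)$, with $X$ symmetric, such that

$$|y^j|\le R\ \ \forall j,\qquad 0\preceq X\preceq L^8\,\mathrm{Id},\qquad |X-\eta A(Y)|_F\le3L\eta. \tag{2.4}$$

A *test point* of $Y$ is generated by choosing $r$ uniformly among the powers of two in $[1,2R]$, and averaging $r$ points drawn from $Y$ uniformly with replacement.

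The following procedure searches a compact convex set $\mathcal D$ of designs of weight $\eta$ for one that suits all components at a level $a\in[0,2\Delta]$. It may enlarge a working set $I\supset J$. When a reported value at $y^j$ exceeds $a$, and $e$ is the normalized gradient of that linearization, the corresponding *cut* on later clouds $\tilde Y$ is

$$\langle e,\tilde y^j-y^j\rangle\le-\theta. \tag{2.5}$$

A cut produced by component $i$ holds whenever $\tilde y^j\in C_i^-(a)$.

**Procedure 2.1** (*Search*)

*Step 0 (Initialization).* Start with no cuts. Set $U=C_J(4\Delta)$ and $\pi_i=1$ for all $i$.

*Step 1 (Stability centre).* If $b$ centres have been used, report failure. Otherwise draw $M$ fresh standard Gaussian vectors $g$. For each, run $O(N^2L)$ steps of the ellipsoid method, started from $3RB$, to maximize $\langle g,\cdot\rangle$ over $U$, treating reported values as exact. Let $v(g)$ be the best value at an accepted point, or $0$ if there is none. The centre $z$ is the average of the vectors $v(g)g$.

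*Step 2 (Trial design).* Among the designs in $\mathcal D$ that satisfy all cuts, find a minimizer of
$$q(Y)=|m(Y)-z|^2+\frac1{MR^2}\sum_j|y^j|^2.$$
If no design satisfies the cuts, report failure. If the minimum exceeds $\rho^2+1$, make a *serious step*: intersect $U$ with a halfspace at distance $\rho-1$ from $z$ that contains $m(Y)+B$ for all these designs, and go to Step 1.

*Step 3 (Null step).* Call every $i\in I$ at every $y^j$. If a reported value exceeds $a$, add its cut and go to Step 2.

*Step 4 (Sampling).* Draw $LT$ indices independently with probabilities proportional to $\pi_i$, and call each at every $y^j$. If one of them has at least $\varphi M$ reported values above $a$, add these cuts, put the index into $I$ and go to Step 2.

*Step 5 (Pass).* Record the current design. Call every component at $L^4$ independent test points. A component *objects* if one of its reported values exceeds $a+\delta$; in this case double its $\pi_i$. If fewer than $T$ designs have been recorded, go to Step 2.

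*Step 6 (Aggregation).* Call the $p$th recorded design *calm* if designs $p,\dots,p+L$ exist and have the same centre, and their $q$-values differ by at most $T^2/L^6$. Return the average of the calm designs.

The halfspace in Step 2 exists because the second term of $q$ is at most 1. Hence the means concerned form a compact convex set at distance more than $\rho$ from $z$.

The metric will be improved by increasing the concave function

$$\Gamma(S)=\ln\det S-L^{-8}\operatorname{tr}S.$$

**Algorithm 2.2**

*Step 0 (Initialization).* Set $\Delta=2$ and $J=\{0\}$.

*Step 1 (Stopping criterion).* If $\Delta\le\varepsilon/4$, express the current origin in the original coordinates and return its projection on the unit ball. Otherwise set $I=J$ and draw $g^1,\dots,g^M$.

*Step 2 (Descent).* Run Procedure 2.1 with $a=\theta\Delta$ on the designs of weight 1 with $X=0$. Let $x^+$ be the mean of the returned cloud.

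*Step 3 (Metric updating).* Set $S_0=\mathrm{Id}$. For $k=1,\dots,K$ do the following.

(a) Let $\eta_k=2^{-k}$, and let $\mathcal D_k$ consist of the designs of weight $\eta_k$ with
$$|X-\eta_kA(Y)|_F\le[2(K-k)+1]\eta_k.$$
The *gain* of such a design is $\Gamma(S_{k-1}+X)-\Gamma(S_{k-1})$.

(b) For $l=0,1,\dots$, until the first failure, run Procedure 2.1 with $a=2\Delta$ on the designs in $\mathcal D_k$ with gain at least $\eta_K(1+\theta)^l$.

(c) Let $(Y_k,X_k)$ be the last design returned in (b), or $(0,0)$ if there was none. Set $S_k=S_{k-1}+X_k$.

*Step 4 (Change of variables).* Introduce new coordinates $x'$ by
$$x=0.8\,x^++0.1\sum_k\eta_km(Y_k)+0.1\,L^{-3}S_Kx'.$$
Set $J=I$, halve $\Delta$ and go to Step 1.

The form of (1.3) can be read from this construction. Errors allow the Steiner point of $U$ to be located only to within about $W\delta/\varepsilon$, which bounds $\rho$ from below. There are about $W/\rho$ serious steps. Between two of them, the squared movements of the mean add up to about $\rho^2$. Aggregation over $T$ passes absorbs movements of length about $T$. Balancing these quantities gives $T^3\approx W\rho$.

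## 3. Convergence

We call a quantity *polynomial* if it is at most $(CNL)^C$, with a bound that does not involve $M$. An event is *negligible* if its probability is at most a polynomial multiple of $n2^{-L}+1/M$. Only polynomially many negligible events will occur. Choosing $C_0$ large, and then $M$ as a sufficiently high power of $NL$, makes their total probability less than $1/3$.

**Lemma 3.1.** *Algorithm 2.2 runs Procedure 2.1 at most $CL^4$ times. The size of $I$ and the numbers of executions of Steps 1, 4 and 5 of the procedure are polynomial. Each run uses at most $nL^4T$ calls in Step 5, and at most a polynomial multiple of $M^2$ other calls.*

**Proof.** There are $O(L)$ stages and $K\le L$. The accepted gains are nonnegative, and

$$\Gamma(S)-\Gamma(\mathrm{Id})\le8N\ln L\quad\text{for all } S\succ0. \tag{3.1}$$

Hence each loop over $l$ ends after $O(L^2)$ runs.

While the centre is fixed, the feasible sets in Step 2 decrease. Therefore an earlier minimizer $Y$ and a later one $\tilde Y$ satisfy

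$$q(\tilde Y)-q(Y)\ge|m(\tilde Y)-m(Y)|^2+\frac1{MR^2}\sum_j|\tilde y^j-y^j|^2. \tag{3.2}$$

By (2.5), a return from Step 3 raises the minimum by at least $\theta^2/(MR^2)$, and a return from Step 4 raises it by at least $\varphi\theta^2/R^2$. A centre is abandoned when the minimum exceeds $\rho^2+1$, and at most $b$ centres are used. Only Step 4 enlarges $I$. All the counts follow. □

In Lemmas 3.2–3.6 we consider one stage satisfying (2.2). For a compact convex set $V$, let $\mathcal A_M(V)$ be the set of matrices $A(Y)$ with all $y^j\in V$. Let $\mathcal A(V)$ be the set of matrices $\mathbb E[yG^{\mathrm T}]$, where $y$ is any random point of $V$ defined jointly with $G$. Both sets are convex. Moreover,

$$A\in\mathcal A(V),\quad Z^{\mathrm T}Z\preceq\mathrm{Id}\quad\Longrightarrow\quad AZ\in\mathcal A(V). \tag{3.3}$$

To see this, replace $G$ by $Z^{\mathrm T}G+(\mathrm{Id}-Z^{\mathrm T}Z)^{1/2}G'$, with an independent standard Gaussian $G'$.

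**Lemma 3.2.** *Outside a negligible event:*

(i) *$|M^{-1}\sum_jg^j|\le1/R$, and $M^{-1}\sum_j(|\langle e,g^j\rangle|-L)_+\le1/R$ for all unit vectors $e$.*

(ii) *For every $I\supset J$ within the size bound of Lemma 3.1, and $V=C_I^-(2\Delta)$, the Hausdorff distance between $\mathcal A_M(V)$ and $\mathcal A(V)$ in the Frobenius norm is less than 1.*

**Proof.** Chebyshev's inequality gives the first bound in (i), and also $M^{-1}\sum_jg^j(g^j)^{\mathrm T}\preceq2\,\mathrm{Id}$.

The support functions of the two sets in (ii) at a matrix $Z$ are $M^{-1}\sum_jh_V(Zg^j)$ and $\mathbb Eh_V(ZG)$. Since $V\subset RB$, both are $2R$-Lipschitz in $Z$. For fixed $Z$ with $|Z|_F\le1$, the first is an $R/\sqrt M$-Lipschitz function of the sample. By Gaussian concentration, it differs from the second by more than $1/2$ with probability at most $2\exp(-M/(8R^2))$.

Take a union bound over a $1/(10R)$-net of at most $(CR)^{N^2}$ matrices and over the sets $I$. The logarithm of the number of such pairs is polynomial, so (ii) follows for our choice of $M$. The same net argument proves the second bound in (i), because $\mathbb E(|\langle e,G\rangle|-L)_+\le1/(4R)$. □

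From now on we assume (i) and (ii). The next lemma shows that test points can certify an ellipsoid.

**Lemma 3.3.** *Let $(Y,X)$ be a design of weight $\eta$, and let $V$ be closed and convex. If a test point lies outside $V$ with probability at most $L^{-3}$, then*
$$\eta\,m(Y)+L^{-3}XB\subset\eta V+(\theta/2)B.$$

**Proof.** Fix a unit vector $e$ and write $m=m(Y)$. Let $\xi=\langle e,y^j-m\rangle$ for uniformly distributed $j$, and let $\sigma=\mathbb E\xi_+=\mathbb E\xi_-$. We first show that

$$h_V(e)-\langle e,m\rangle\ge\sigma/2-3L^{-2}. \tag{3.4}$$

There are at most $L$ choices of $r$. If $\sigma<L^{-2}$, then $\xi\ge-2L^{-2}$ with probability at least $1/2$, so the choice $r=1$ gives (3.4).

Suppose that $\sigma\ge L^{-2}$. Since $\int_{\sigma/2}^{2R}\mathbb P(\xi\ge t)\,dt\ge\sigma/2$ and $\ln(4R/\sigma)\le L$, some $t\in[\sigma/2,2R]$ satisfies $t\,\mathbb P(\xi\ge t)\ge\sigma/(2L)$. If $t<3\sigma$, a single draw is at least $\sigma/2$ with probability at least $1/(6L)$.

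If $t\ge3\sigma$, choose a power of two $r\in(t/(6\sigma),t/(3\sigma)]$. Among $r$ draws, one is at least $t\ge3r\sigma$ with probability at least $1/(24L)$. Their negative parts sum to at most $2r\sigma$ with probability at least $1/2$. Both events are increasing in the independent draws, so they are positively correlated by Harris's inequality. When both occur, the average is at least $\sigma$.

In either case a test point $y$ satisfies $\langle e,y-m\rangle\ge\sigma/2$ with probability at least $1/(48L^2)>L^{-3}$. This proves (3.4).

By Lemma 3.2(i) and $|\xi|\le2R$, we have $|A(Y)^{\mathrm T}e|\le2L\sigma+3$. Hence (2.4) and (3.4) give

$$L^{-3}|Xe|\le\eta L^{-3}(2L\sigma+4L)\le\eta\,[h_V(e)-\langle e,m\rangle]+7L^{-2}.$$

Since $7L^{-2}\le\theta/2$, comparison of support functions completes the proof. □

**Lemma 3.4.** *Outside a negligible event, a run of Procedure 2.1 that reaches Step 6 returns a design $(Y,X)\in\mathcal D$ such that*

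$$\eta\,m(Y)+L^{-3}XB\subset\eta\,C_i(a+2\delta)+\theta B\quad\text{for all } i. \tag{3.5}$$

*All its points lie in $C_I(a+\delta)$, where $I$ is the working set at the start of the run.*

**Proof.** Call $i$ *heavy* for the current cloud if $f_i(y^j)>a+\delta$ for at least $\varphi M$ indices $j$. If a heavy index is drawn in Step 4, the pass is postponed. So outside a negligible event, heavy indices carry at most a fraction $1/T$ of $\sum_i\pi_i$ at every pass.

By convexity, an index can object only if one of the at most $2RL^4$ points drawn for its tests has $f_i(y^j)>a+\delta$. For an index that is not heavy, this has probability at most $2RL^4\varphi=1/T$. Thus, until the negligible event above occurs, each pass multiplies $\sum_i\pi_i$ by at most $1+2/T$ in conditional expectation. By Markov's inequality, the further probability that some $\pi_i$ reaches $2^L$ is at most $8(n+1)2^{-L}$. We may therefore assume that each component objects at most $L$ times.

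If a test point lies outside $C_i(a+2\delta)$ with probability above $L^{-3}$, then $i$ objects with probability at least $1-\exp(-L)$. So we may also assume that Lemma 3.3 applies with $V=C_i(a+2\delta)$ whenever $i$ does not object.

Next we count the designs that are not calm. At most $bL$ of them are among the last $L$ designs of a centre. For each centre, the increments of $q$ over $L$ consecutive passes sum to at most $L(\rho^2+1)$. Since $b\le8LW/\rho$ and $\rho\ge\sqrt W$, the total number is at most

$$bL+\frac{bL(\rho^2+1)L^6}{T^2}\le8L^2\sqrt W+\frac{16L^8W\rho}{T^2}\le\frac T2.$$

Fix $i$. In the average of Step 6, replace each design to which $i$ objected by one of the next $L$ designs to which it did not. By Lemma 3.3 and convexity, the modified average satisfies (3.5) for this $i$, with $\theta/2$ in place of $\theta$.

At most $L$ of at least $T/2$ terms were replaced. By (3.2), each replacement moves the mean by at most $T/L^3$. By (2.4), it changes $L^{-3}X$ by at most $L^5$ in operator norm. As $T\ge L^8$, the total error is at most

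$$\frac{2L}T\Big(\frac T{L^3}+L^5\Big)\le\frac4{L^2}\le\frac\theta2.$$

This proves (3.5). The other assertions follow from Step 3 and convexity. □

The following lemma is where the oracle error determines $\rho$.

**Lemma 3.5.** *Outside a negligible event, if Procedure 2.1 fails with final working set $I$, then no design in $\mathcal D$ has all its points in $C_I^-(a)$.*

**Proof.** Consider Step 1 with $U\ne\emptyset$, and put $d(g)=h_U(g)+h_U(-g)$. By (2.3), $w(U)\le3W$ and $U\subset3RB$. Hence $d$ is $6R$-Lipschitz, and the Gaussian Poincaré inequality gives $\mathbb E\,d(G)^2\le(6W)^2+(6R)^2<(19W)^2$. By Chebyshev's inequality, outside a negligible event the averages over the fresh sample satisfy

$$|\operatorname{avg}h_U(g)g-s(U)|\le1,\qquad\operatorname{avg}d(g)^2\le(20W)^2,\qquad\operatorname{avg}gg^{\mathrm T}\preceq2\,\mathrm{Id}. \tag{3.6}$$

Suppose that a design as in the statement exists, and let $m^*$ be its mean. It satisfies all cuts, so failure can only follow $b$ serious steps. Moreover, $m^*+\theta B\subset U$ throughout the run.

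The ellipsoid method rejects points only by inequalities valid on $U$. Since $U\subset3RB$ contains a ball of radius $\theta$, the usual volume argument gives $v(g)\ge h_U(g)-|g|/N$.

On the other hand, an accepted point satisfies all the added halfspaces and has $f_i\le4\Delta+\delta$ for $i\in J$. As $f_i(m^*)\le2\Delta$, this point lies in $m^*+(1+\beta)(U-m^*)$, where $\beta=\delta/(2\Delta)\le2\delta/\varepsilon$. Thus

$$|v(g)-h_U(g)|\le\beta\,d(g)+|g|/N.$$

Applying the Cauchy–Schwarz inequality in each direction and using (3.6), we obtain

$$|z-s(U)|\le3+29\beta W\le\rho/4.$$

Let a serious step replace $U$ by $U'$. Since $s(U')\in U'$, we have $|s(U)-s(U')|\ge3\rho/4-1$. For each unit vector $e$, the bounds $0\le h_U-h_{U'}\le6R|\cdot|$ give

$$\begin{aligned}\langle e,s(U)-s(U')\rangle&\le L[w(U)-w(U')]+6R\,\mathbb E\big[|G|(\langle e,G\rangle-L)_+\big]\\&\le L[w(U)-w(U')]+1.\end{aligned}$$

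Every serious step therefore reduces the width by at least $\rho/(2L)$. But $b\rho/(2L)>3W$, which is a contradiction. □

We now show that the approximate maximizations in Step 3 of the algorithm produce a good metric.

**Lemma 3.6.** *Suppose that the conclusions of Lemmas 3.4 and 3.5 hold for all runs of the stage. Let $V=C_I(2\Delta)$, where $I$ is the final working set. Then $w(S_K^{-1}V)\le67NL^4\ln L$.*

**Proof.** (i) Let $\gamma_k=\Gamma(S_k)-\Gamma(S_{k-1})\ge0$ and $\sigma_k=\Gamma(S_K)-\Gamma(S_k)$. Let $I_k$ be the working set after the $k$th loop, and put $V_k=C_{I_k}^-(2\Delta)$. By Lemma 3.5, every design in $\mathcal D_k$ with points in $V_k$ has

$$\text{gain}\le(1+\theta)\gamma_k+\eta_K. \tag{3.7}$$

For $k<K$ we apply this bound to the sum of the later updates. Put

$$Y'=(1-\theta)\sum_{l>k}(\eta_l/\eta_k)Y_l,\qquad X'=(1-\theta)(S_K-S_k).$$

Since $\sum_{l>k}\eta_l\le\eta_k$, Lemma 3.4 and (2.3) show that the points of $Y'$ lie in $V_k$. Also,

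$$|X'-\eta_kA(Y')|_F\le[2(K-k)-1]\eta_k.$$

Obtain $\tilde X$ from $X'$ by lowering all eigenvalues above $L^8$ to $L^8$. Then $\tilde X=X'Z$ for a contraction $Z$. Using Lemma 3.2(ii), then (3.3), and then Lemma 3.2(ii) again, we find a cloud $\tilde Y$ in $V_k$ with $|A(\tilde Y)-A(Y')Z|_F\le2$. Hence $(\tilde Y,\tilde X)\in\mathcal D_k$.

The truncation does not reduce the gain. Indeed, concavity and $S_{k-1}\succeq\mathrm{Id}$ give

$$\Gamma(S_{k-1}+X')-\Gamma(S_{k-1}+\tilde X)\le\operatorname{tr}\big([(\mathrm{Id}+\tilde X)^{-1}-L^{-8}\mathrm{Id}](X'-\tilde X)\big)\le0.$$

For $X\succeq0$, the increment $\Gamma(S+X)-\Gamma(S)$ is concave in $X$ and nonincreasing in $S$. So the gain of $\tilde X$ is at least $(1-\theta)\sigma_k$. As $\gamma_k=\sigma_{k-1}-\sigma_k$, inequality (3.7) yields

$$2\sigma_k\le(1+\theta)\sigma_{k-1}+\eta_K.$$

Since $K\theta\le1/20$, iteration gives $\gamma_K=\sigma_{K-1}\le(3\sigma_0+2)\eta_K$. By (3.1), the right side of (3.7) for $k=K$ is at most $30\eta_KN\ln L$.

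(ii) Let $A\in\mathcal A(V)$ be symmetric and positive semidefinite. Then $\operatorname{tr}A\le w(V)\le W$, so $X=(1-\theta)\eta_KA\preceq\mathrm{Id}$. By (2.3) and Lemma 3.2(ii), $X$ belongs to a design in $\mathcal D_K$ with points in $V_K$. Its gain is at least $\frac12\operatorname{tr}(S_{K-1}^{-1}X)-L^{-8}\operatorname{tr}X$. Part (i) and $S_K\succeq S_{K-1}$ now give

$$\operatorname{tr}(S_K^{-1}A)\le66N\ln L. \tag{3.8}$$

(iii) Obtain $Q$ from $S_K^{-1}$ by raising all eigenvalues below $L^{-4}$ to $L^{-4}$. Then

$$S_K^{-2}\preceq Q^2\preceq S_K^{-1}+L^{-8}\mathrm{Id}.$$

Let $H\succeq0$ be the Hessian at $0$ of the smooth convex function $x\mapsto\mathbb Eh_V(x+QG)$, and let $y=\nabla h_V(QG)\in V$. Gaussian integration by parts gives $\mathbb E[yG^{\mathrm T}]=HQ$. Hence $w(QV)=\mathbb E\langle QG,y\rangle=\operatorname{tr}(Q^2H)$.

By (3.3) with $Z=L^{-4}Q^{-1}$, the matrix $A=L^{-4}H$ lies in $\mathcal A(V)$. Jensen's inequality and (3.8) imply

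$$w(S_K^{-1}V)\le w(QV)=L^4\operatorname{tr}(Q^2A)\le L^4(66N\ln L+L^{-8}W)\le67NL^4\ln L.\qquad\square$$

These lemmas yield the upper bound.

**Theorem 3.7.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon<1$, $\Lambda=\ln(3nN/\varepsilon)$ and $0\le\delta\le c\varepsilon/\Lambda$. There is a randomized method that, for every problem (1.1) and every oracle (1.2), makes at most*

$$Cn\big[N^{1/2}+(N^2\delta/\varepsilon)^{1/3}\big]\Lambda^C+C(N\Lambda)^C$$

*calls and returns an $\varepsilon$-solution with probability at least $2/3$.*

**Proof.** First let the target be attainable, and exclude the negligible events. Condition (2.2) holds initially, because the components are 1-Lipschitz and $C_0(4)$, the level set of $f_0$, is $5B$.

Suppose that (2.2) holds at some stage. The cloud whose points all equal $(1-\theta)x^*$ lies in $C_I^-(\theta\Delta)$ for every $I$. By Lemma 3.2(i), it forms a design with $X=0$. So the descent step succeeds by Lemma 3.5, and Lemma 3.4 gives

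$$x^+\in C_i(\theta\Delta+2\delta)+\theta B\quad\text{for all } i.$$

Summing (3.5) over $k$, and using $0\in C_i(2\Delta)$, we also get

$$\sum_k\eta_km(Y_k)+L^{-3}S_KB\subset C_i(2\Delta+2\delta)+(K\theta+L^{-3})B.$$

Since $8\theta+K\theta+L^{-3}\le1$, the new unit ball is contained in

$$0.8\,C_i(\theta\Delta+2\delta)+0.1\,C_i(2\Delta+2\delta)+0.1\,B.$$

On this set $f_i\le\Delta/2$. By Lemma 3.6, the width of $C_I(\Delta)$ in the new coordinates is at most $670NL^7\ln L\le W$. Thus (2.2) is restored.

At termination all components, including $f_0$, are at most $\varepsilon/4$ at the origin. In terms of the original problem with target $t\ge f^*$, the returned point therefore has $f\le t+\varepsilon/2$.

For an arbitrary target the counts of Lemma 3.1 remain valid. We abandon a run if its descent step fails or an operation is undefined. After a completed run, call all components at the returned point, and accept $t$ if no reported value exceeds $t+\varepsilon/2$. Attainable targets are accepted, and every accepted target comes with a point where $f\le t+\varepsilon/2+\delta$.

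Let $t_0$ be the largest reported value at $0$. Bisect $[t_0-2,t_0+1]$, with the point $0$ attached to the upper end, until the interval has length at most $\varepsilon/4$. The lower end stays below $f^*$. Hence the point attached to the upper end satisfies $f\le f^*+3\varepsilon/4+\delta\le f^*+\varepsilon$. There are $O(L)$ targets, so Lemma 3.1 and (2.1) give the stated number of calls. □

## 4. A lower bound

We hide a chain of linear pieces among the components, and mask it by a penalized distance to the convex hull of its partial solutions. The oracle uses its allowance $\delta$ to answer as though the undiscovered part of this hull were absent. The symbols introduced below are local to this section.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $N\ge C\ln(2nN)$, $0<\varepsilon\le1/N$ and $0\le\delta\le\varepsilon$. Suppose that a randomized method returns an $\varepsilon$-solution with probability at least $2/3$ for every problem (1.1) and every oracle (1.2), including oracles that depend on earlier calls. Then its worst-case number of calls is at least*

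$$cn\big[N^{1/2}+(N^2\delta/\varepsilon)^{1/3}\big]\big/\ln(2nN).$$

**Proof.** (i) *The problem.* Put

$$\tau=\Big(\frac{40\ln(2nN)}N\Big)^{1/2},\qquad T=\Big\lfloor\max\Big\{\frac1{3\tau},\Big(\frac{\delta}{16\varepsilon\tau^4}\Big)^{1/3}\Big\}\Big\rfloor,\qquad D=8T\varepsilon,\qquad\lambda=\frac\varepsilon{\tau T}.$$

For large $C$ we have $\tau\le1/36$, $12\le T\le N/2$ and $D\sqrt T\le1$. Moreover,

$$\tau D\sqrt r-r\lambda\le\delta/\tau\quad\text{for all } r\ge1. \tag{4.1}$$

Indeed, if $T\le1/(3\tau)$, then $\tau D\le\lambda$ and the left side is nonpositive. Otherwise the left side is at most $\tau^2D^2/(4\lambda)=16\tau^3T^3\varepsilon\le\delta/\tau$.

Let $v^1,\dots,v^T$ be a uniformly random orthonormal system, and let $i_1,\dots,i_T$ be independent uniform indices in $\{1,\dots,n\}$. Set $z^p=D(v^1+\dots+v^p)$, with $z^0=0$. Define

$$l_1(x)=\tfrac12(D-\langle v^1,x\rangle),\qquad l_j(x)=\tfrac12\langle v^{j-1}-v^j,x\rangle\quad(2\le j\le T),$$

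$$\psi_p(x)=\max_{|e|\le1}\ \min_{0\le k\le p}\{\langle e,x-z^k\rangle+k\lambda\},$$

$$f_i=\max\big(\{\tau\psi_T\}\cup\{l_j: i_j=i\}\big).$$

For fixed $e$ the inner minimum is affine in $x$, so the $f_i$ are convex and 1-Lipschitz. Let $\Pi_p$ be the projection on the orthogonal complement of $v^1,\dots,v^p$. Then

$$\psi_p\ge\psi_T,\qquad\psi_p(x)\ge|\Pi_px|. \tag{4.2}$$

All $l_j$ vanish at $z^T\in B$, and $\psi_T(z^T)\le T\lambda$. Hence $f^*\le\varepsilon$.

(ii) *The oracle.* The oracle keeps a counter $p$, initially $0$. On a call $(i,y)$, it first increases $p$ for as long as $p<T$ and $i_{p+1}=i$. It then selects a maximizer $e$ in the definition of $\psi_p(y)$, by a measurable rule that uses only $y,v^1,\dots,v^p$, and forms

$$l(x)=\tau\min_{0\le k\le p}\{\langle e,x-z^k\rangle+k\lambda\}-\delta.$$

Its *intended answer* is whichever of $l$ and the $l_j$ with $j\le p$, $i_j=i$, is largest at $y$. It gives this answer if (1.2) holds, and an exact linearization otherwise.

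Consider a method that makes at most $Q=T(n-1)/4$ calls. We analyze it under the intended answers, and show that with high probability they are all valid.

(iii) *Validity.* With probability at least $3/4$, the following bounds hold at every point $y$ that is queried or returned, with the corresponding $p$ and $e$:

$$|\langle v^j,y\rangle|\le\tau|\Pi_py|,\qquad\langle e,z^j-z^p\rangle\le\tau D\sqrt{j-p}\qquad(j>p). \tag{4.3}$$

To prove this, fix $p$ and run the interaction with the counter forbidden to exceed $p$. Given the indices and the random choices of the method, all the resulting $y$ and $e$ depend only on $v^1,\dots,v^p$. This run agrees with the unrestricted one while the latter's counter is at most $p$.

Conditionally on $v^1,\dots,v^p$, each of $v^j$ and $(z^j-z^p)/(D\sqrt{j-p})$ is uniform on the unit sphere of a space of dimension at least $N/2$. So each inequality in (4.3) fails with probability at most $2\exp(-\tau^2N/4)=2(2nN)^{-10}$. Over all $p$ there are at most $2T^2(Q+1)$ inequalities, and a union bound proves the claim.

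Assume (4.3). By (4.1), for $j>p$ and all $x$,

$$\langle e,x-z^j\rangle+j\lambda\ge\langle e,x-z^p\rangle+p\lambda-\delta/\tau.$$

Therefore

$$l\le\tau\psi_T,\qquad l(y)=\tau\psi_p(y)-\delta. \tag{4.4}$$

In particular, the intended answer minorizes $f_i$. The piece $l_{p+1}$ does not belong to $f_i$, by the rule for the counter. For $j\ge p+2$, (4.2) and (4.3) give $l_j(y)\le\tau\psi_p(y)$. Also $\tau\psi_T(y)\le\tau\psi_p(y)$. Thus the intended answer is at least $f_i(y)-\delta$ at $y$, and (1.2) holds.

(iv) *Progress of the counter.* Continue the method, if necessary, by calling the indices cyclically. Let $n_p$ be the number of distinct indices compared with $i_p$, up to and including the match. Before the match, the intended answers depend on $i_p$ only through the unsuccessful comparisons. Hence $n_p$ is uniform on $\{1,\dots,n\}$, conditionally on $n_1,\dots,n_{p-1}$.

Only the first comparison with $i_p$ can come from a call already counted for $i_{p-1}$. Reaching $p=T$ therefore takes at least $\sum_p(n_p-1)$ calls. By Hoeffding's inequality, this sum is at most $Q$ with probability at most $\exp(-T/8)<1/4$.

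(v) *The output.* With probability at least $1/2$, (4.3) holds and the method returns a point $x$ while $p<T$. Then (4.2)–(4.4) give

$$\langle v^T,x\rangle\le\tau\psi_p(x)\le f(x)+\delta.$$

Adding the linear pieces gives $D-\langle v^T,x\rangle\le2Tf(x)$. Consequently,

$$f(x)\ge\frac{D-\delta}{2T+1}\ge\frac{8T-1}{2T+1}\,\varepsilon>2\varepsilon\ge f^*+\varepsilon.$$

So for some fixed choice of the vectors and indices, the method fails with probability at least $1/2$. Since $Q\ge cnP/\ln(2nN)$, the theorem follows. □

**Corollary 4.2.** *Under the assumptions of both Theorem 3.7 and Theorem 4.1, and for $n\ge(N\Lambda)^C$, the randomized oracle complexity of (1.1)–(1.2) is $nP$, up to constant factors and fixed powers of $\Lambda$.*

## 5. Modifications and extensions

The early stages do not need the final oracle accuracy. Within a stage, the analysis uses only the bounds $\delta\le\theta\Delta$ and $\beta\le2\delta/\varepsilon$. Keeping the parameters (2.1), we may therefore allow errors up to $\delta_\Delta=4\Delta\delta/\varepsilon$ in that stage, and use $\delta_\Delta$ in the objection test. In particular, errors of order $\Delta/(L\sqrt N)$ suffice for the bound with $P$ of order $\sqrt N$.

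Theorem 3.7 also covers the problem of minimizing $f_1$ over $B$ subject to $f_i\le0$ for $i\ge2$, provided this problem is feasible. One subtracts the target from $f_1$ only, and starts the bisection by running the algorithm with a target above $\max_Bf_1$. The result is a point whose objective error and constraint violations are at most $\varepsilon$.

For components with Lipschitz constant $\kappa$ on a ball of radius $r$, rescaling replaces $(\varepsilon,\delta)$ by $(\varepsilon,\delta)/(\kappa r)$. This leaves $P$ unchanged, so the scaling of the problem enters the upper bound only through logarithms.

## 6. Relations with other methods

Procedure 2.1 retains the stability centres, null steps and serious steps of [8]. Its proximity parameter, however, reflects how accurately a good centre can be located, whereas the weight in [8] estimates curvature.

Charging the movement of a Steiner point to a loss of width is due to Bubeck et al. [2]. Loginov et al. [10] use Steiner points in a cutting plane method on a known domain. Here the relevant set is accessible only through the inexact oracle, and its width must be kept small by changing the metric. Our normalization by a determinant and a Gaussian width is modelled on the $\ell$-position of convex bodies [7]. The doubling of sampling weights is Clarkson's device [4].

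The lower bound also builds on known ideas. The random chain goes back to Nemirovski [11]. Its links are distributed among components in [14] and [3], and Bubeck et al. [1] mask such a chain by a "wall" to obtain a bound of order $\sqrt N$, up to logarithms, on parallel rounds. The function $\psi_T$ and its truncations are our version of that wall. Inequality (4.1) is what turns the allowance $\delta$ into a longer chain.

Devolder et al. [5] showed that oracle errors limit acceleration in smooth minimization. Their bounds are dimension-free and concern a single function. Dong et al. [6] reduce the number of component calls for sums whose terms each involve few variables. We make no such structural assumption.

## 7. Conclusions

For minimax problems with sufficiently many components, in the range of Corollary 4.2, we have determined up to logarithmic factors how the number of passes depends on the dimension and the oracle error. The dependence changes at $\delta=\varepsilon/\sqrt N$.

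Several cases are not settled here. Our bounds do not match when $n$ is small compared with the polynomial overhead. The upper bound does not cover errors within a logarithmic factor of $\varepsilon$. Finally, the term $(N^2\delta/\varepsilon)^{1/3}$ in the lower bound uses errors that depend on earlier calls, and we have not proved it for oracles without memory.

## References

[1] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655 (2019).

[2] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li and M. Sellke, "Chasing nested convex bodies nearly optimally," *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms* (2020).

[3] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," *Proceedings of the Conference on Learning Theory* (2021).

[4] K.L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM* 42 (1995) 488–499.

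[5] O. Devolder, F. Glineur and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming* 146 (2014) 37–75.

[6] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811 (2022).

[7] T. Figiel and N. Tomczak-Jaegermann, "Projections onto Hilbertian subspaces of Banach spaces," *Israel Journal of Mathematics* 33 (1979) 155–171.

[8] K.C. Kiwiel, "Proximity control in bundle methods for convex nondifferentiable minimization," *Mathematical Programming* 46 (1990) 105–122.

[9] K.C. Kiwiel, "A proximal bundle method with approximate subgradient linearizations," *SIAM Journal on Optimization* 16 (2006) 1007–1023.

[10] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh, "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910 (2026).

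[11] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity* 10 (1994) 451–463.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[13] W. de Oliveira, C. Sagastizábal and C. Lemaréchal, "Convex proximal bundle methods in depth: A unified analysis for inexact oracles," *Mathematical Programming* 148 (2014) 241–277.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," arXiv:1605.08003 (2016).
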